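# On Counting and Sampling Regular Graph Languages of Bounded Tree-Width up to Isomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph language is regular if its Nerode congruence has finitely many classes of each rank. We consider any fixed regular language of graphs of bounded tree-width without parallel edges. We prove that the number of isomorphism classes of its $n$-node members can be computed in time polynomial in $n$, and that one of these classes can be drawn exactly uniformly in expected polynomial time. The degree of the polynomial depends neither on the language nor on the tree-width. The result covers the unlabelled graphs of tree-width at most $k$, for every fixed $k$, and every fixed minor-closed class that excludes a planar graph. The proof decomposes a graph together with one of its automorphisms, and needs no order on the nodes.

## 1 Introduction

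Grammars and automata describe infinite sets by finite means. Given such a description, it is natural to ask how many objects of size $n$ it describes, and how to pick one of them at random. For regular languages of strings and trees, both tasks are easy, because a deterministic automaton has one run for each object. The members of a graph language, however, are isomorphism classes. A graph usually has many decompositions, and their number varies from graph to graph. Counting or sampling derivations therefore gives the wrong answer.

Order-preserving DAG grammars [4], which were designed for the semantic graphs of natural language, restrict the graphs so that the decomposition can be read off from the graph, up to a rearrangement of parallel parts. Björklund, Björklund, and Ericson [2] build on this when they turn the classes of the Nerode congruence into the nonterminals of an unambiguous grammar. Their work raises the question of whether an order is needed to treat every graph exactly once. The simplest obstacle is the language of edge-labelled cycles. A derivation has to open a cycle somewhere, and no place is distinguished.

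In this paper, we show that for counting and sampling, finite index and bounded tree-width are enough. Let $L$ be a fixed language with these two properties, whose graphs have no parallel edges. We compute the number of isomorphism classes of $n$-node graphs in $L$ with $O(n^6)$ arithmetic operations on numbers of $O(n\log n)$ bits. We also draw an exactly uniform class within the same bound in expectation (Theorem 15). Only the hidden constants depend on $L$.

By Burnside's lemma, it suffices to count pairs of a graph and an automorphism $\sigma$. We cut such a pair along a shortest cycle of $\sigma$, and enlarge the cut by a closure operator. The operator commutes with isomorphisms, increases the size of the cut by at most a constant factor, and leaves components with boundedly many neighbours (Section 3). The cut can be arbitrarily large, as in a rotating ring, but it consists of boundedly many cycles of $\sigma$. A Fourier argument shows that a cycle of length $m$ gives rise to only $O(m)$ possible cuts (Section 4). This leads to recurrences without subtractions, which serve both for counting and for sampling (Section 5).

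The closest earlier result is due to Zou et al. [24]. They count and sample the graphs of bounded tree-width on the *numbered* node set $\{1,\dots,n\}$ that have a given monadic second-order property, also with an exponent independent of the width. This does not settle the problem up to isomorphism, because sparse graphs tend to have exponentially many automorphisms. Already for trees, the numbered count divided by $n!$ has growth rate $e$, while the number of isomorphism classes has growth rate $2.955\ldots$ [21]. Counts up to isomorphism are known for particular classes, among them outerplanar graphs [5], series-parallel graphs [13], and $k$-trees [16]. Cycle pointing [6] yields samplers when a suitable decomposition is supplied. We know of no earlier polynomial-time algorithm for the unlabelled graphs of tree-width at most $k$, for any $k\ge 3$.

Several of our tools are borrowed. Sampling graph–automorphism pairs is due to Dixon and Wilf [12], distinguishing a cycle to Bodirsky et al. [6], and sampling from recurrences is the recursive method [14]. Our closure operator combines important separators [9,20] with the usual protrusion decomposition (see, e.g., [15]). Isomorphism-invariant separators were used for canonisation by Lokshtanov et al. [19]. Section 4 is in the spirit of the theorem of DeVos and Mohar [11] on the ring-like structure of vertex-transitive graphs with small separations.

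## 2 Preliminaries

*Sets, sequences and numbers.* We write $[n]=\{1,\dots,n\}$, and $S^\circ$ for the set of non-repeating sequences over $S$. A sequence also stands for the set of its members, and mappings are applied to sequences element-wise. For $a\in\mathbb Z_M$, let $\|a\|$ be the distance from $a$ to the nearest multiple of $M$.

*Graphs.* Fix a finite ranked alphabet $\Sigma$. A *graph* $g=(V,E)$ consists of a finite set $V$ of nodes and a set $E$ of edges $(a,v_0v_1\cdots v_{rank(a)})$, where $a\in\Sigma$ and $v_i\in V$. There are thus no parallel copies of an edge; these are treated in Corollary 16. Symbols of rank 0 act as node labels, and undirected graphs are represented by symmetric edge sets.

Two distinct nodes are *adjacent* if they occur in a common edge. Connectivity, components, cliques, and tree-width refer to this relation. For $U\subseteq V$, the set $N(U)$ of *neighbours* of $U$ consists of the nodes outside $U$ that are adjacent to a node of $U$.

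We use two standard facts about graphs of tree-width at most a constant $w$. They have $O(|V|)$ cliques. Moreover, for every $U\subseteq V$, one can remove at most $w+1$ nodes so that no remaining component contains more than half of $U$.

*Marked graphs.* A *marked graph* is a graph $g$ with a possibly empty sequence $ext(g)\in V^\circ$ of *external* nodes. The length of this sequence is the *rank* of $g$. The other nodes are *internal*, and their number is the *size* $|g|$. Isomorphisms of marked graphs preserve the marking.

To *attach* a marked graph $h$ at a sequence $s$ of distinct nodes of a graph $c$, we take the disjoint union and merge $ext(h)$ with $s$ element-wise, identifying edges that become equal. The result is denoted by $c[s\leftarrow h]$, and it keeps the marking of $c$, if there is one.

A *symmetry* of $g$, where $ext(g)=s_1\cdots s_r$, is an automorphism $\sigma$ of the underlying graph that permutes the external nodes. Its *twist* is the permutation $\pi$ of $[r]$ with $\sigma(s_i)=s_{\pi(i)}$. Its cycles on the internal nodes are its *internal cycles*.

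*Languages.* A *language* is a set of unmarked graphs that is closed under isomorphism.

**Definition 1 (Regular language).** Marked graphs $h,h'$ of the same rank are *Nerode equivalent* with respect to $L$, written $h\equiv_L h'$, if
$$c[s\leftarrow h]\in L\iff c[s\leftarrow h']\in L$$
for all unmarked $c$ and all $s$. The language $L$ is *regular* if $\equiv_L$ has finitely many classes of each rank.

Every language definable in counting monadic second-order logic (CMSO) is regular [10], and for bounded tree-width the converse is known [8]. For fixed $k$, one can test in linear time whether a graph has tree-width at most $k$ and, if so, find a tree decomposition of that width [7] and evaluate any fixed MSO formula [10].

From here on, $L$ is a fixed regular language whose members have tree-width at most $k$. Constants hidden in $O$-notation depend only on $\Sigma$, $L$, and $k$.

*Separators.* The bound of $4^b$ on the number of important separators of size at most $b$ has the following form.

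**Lemma 2 ([9,20]).** Let $v,z$ be distinct nodes of an undirected graph. For each set $Z$ of at most $b$ other nodes that separates $v$ from $z$, let $R(Z)$ be the component of $v$ after the removal of $Z$. At most $4^b$ of the sets $R(Z)$ are maximal under inclusion.

## 3 A canonical decomposition

In this section, we describe how to cut a graph along a given set of nodes without making any further choices. We then introduce the parts that such a cut leaves behind.

### 3.1 The closure of a set of nodes

Let $b=2k+2$ and $K=b(1+b\,4^b)$.

**Definition 3 (Closure).** Let $Y$ be a set of nodes of a graph $g$. A *pocket* is a nonempty connected set $F$ of nodes with $F\cap Y=\emptyset$ and $|N(F)|\le b$. The *closure* $cl_g(Y)$ consists of the nodes that lie in no pocket, together with the neighbours of all inclusion-maximal pockets.

The closure contains $Y$ and commutes with isomorphisms. The statement $X=cl_g(Y)$ is expressible in MSO.

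**Theorem 4.** If $g$ has tree-width at most $k$, then

1. $|cl_g(Y)|\le K|Y|$, and
2. every component of $g-cl_g(Y)$ has at most $K$ neighbours.

*Proof.* We first note that every node $v\notin Y$ lies in at most $4^b$ maximal pockets. Indeed, add a new node $z$ adjacent to all of $Y$. The pockets that contain $v$ are then exactly the sets $R(Z)$ of Lemma 2.

For the first statement, take a rooted tree decomposition of width at most $k$. Select a bag containing $y$ for each $y\in Y$, and close the selection under lowest common ancestors. At most $2|Y|$ bags are now selected, and each component of the rest of the tree is adjacent to at most two of them. Let $Z$ be the union of the selected bags. Then $|Z|\le b|Y|$, and every component of $g-Z$ is a pocket.

It follows that the nodes that lie in no pocket belong to $Z$. A maximal pocket that avoids $Z$ must equal a component of $g-Z$, so its neighbours also belong to $Z$. At most $4^b|Z|$ maximal pockets meet $Z$. Hence $|cl_g(Y)|\le |Z|+b\,4^b|Z|\le K|Y|$.

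For the second statement, let $Q$ be a component of $g-cl_g(Y)$. Some maximal pocket $F$ meets $Q$. Since $N(F)\subseteq cl_g(Y)$, we have $Q\subseteq F$.

Consider a node $u\in N(Q)\setminus N(F)$. It lies in $F\cap cl_g(Y)$, so it is a neighbour of a maximal pocket $F'\ne F$. By maximality, $F'\not\subseteq F$. The connected set $F'\cup\{u\}$ thus has nodes both inside and outside $F$, and so $F'$ contains a node of $N(F)$. There are at most $b\,4^b$ such pockets $F'$, and each has at most $b$ neighbours. We conclude that $|N(Q)|\le b+b^24^b=K$. ∎

### 3.2 Pieces, bundles and types

**Definition 5 (Pieces and bundles).** A *bundle* is a marked graph of tree-width at most $k$, rank at most $K$, and size at least 1, such that

- every edge contains an internal node, and
- every component of the set of internal nodes has all external nodes as neighbours.

A *piece* is a bundle whose internal nodes form a single component.

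A bundle is thus obtained by merging the external nodes of one or more pieces, as in the 2-concatenation of [2]. Every nonempty graph in $L$ is a bundle of rank 0.

Let $g$ be a piece and let $X=cl_g(Y)$, where $Y\supseteq ext(g)$. For $s\in X^\circ$, collect the components $Q$ of $g-X$ with $N(Q)=s$ as sets. If there are any, then $g{\downarrow}s$ denotes the marked graph formed by these components, the edges that meet them, and the external nodes $s$. Otherwise, $g{\downarrow}s$ is undefined. By Theorem 4, $g{\downarrow}s$ is a bundle. We recover $g$ from the subgraph induced by $X$ by attaching one such bundle for each set $N(Q)$.

Fix a number $q$ such that MSO formulas of quantifier rank $q$, with constants for the external nodes, express that

- the tree-width is at most $k$ (by excluding finitely many minors [23]),
- the graph is a piece, and
- $X=cl(Y)$.

**Definition 6 (Type).** Two marked graphs of tree-width at most $k$ have the same *type* if they have the same rank, are Nerode equivalent, and satisfy the same MSO sentences of quantifier rank at most $q$.

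There are finitely many types of each rank. Equality of types is preserved if both markings are reordered in the same way.

**Lemma 7.** Let $h$ and $h'$ have the same type, and let $g=c[s\leftarrow h]$ be a marked graph of tree-width at most $k$. Then $g'=c[s\leftarrow h']$ has tree-width at most $k$ and the same type as $g$. If $g$ is a piece, then so is $g'$. For sets $X,Y$ of nodes of $c$, we have $X=cl_g(Y)$ if and only if $X=cl_{g'}(Y)$.

*Proof.* A context for $g$, combined with $c$, is a context for $h$. Hence $g\equiv_L g'$. By the composition theorem for MSO [10], the structures $(g,X,Y)$ and $(g',X,Y)$ satisfy the same sentences of quantifier rank at most $q$. The claims follow from the choice of $q$. ∎

The type of a graph of rank at most $K$ and tree-width at most $k$ can be computed in linear time. We add the external nodes to every bag of a binary tree decomposition and evaluate it bottom-up. By Lemma 7, a finite table suffices for this. Our algorithms have this table built in, together with one *stored bundle* of every type that contains a bundle.

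## 4 Symmetric frames

Let $\sigma$ be a symmetry of a piece $g$, and let $C$ be a shortest internal cycle. The set $X=cl_g(ext(g)\cup C)$ is invariant under $\sigma$, and $\sigma$ maps $g{\downarrow}s$ isomorphically onto $g{\downarrow}\sigma(s)$. The next definition records what is visible from $X$. It resembles the right-hand side of a production, with types as nonterminals, except that its size is unbounded.

**Definition 8 (Frame).** An *$m$-frame* is a tuple $\Phi=(f,\sigma,C,\lambda)$, where

- $f$ is a marked graph, whose node set we denote by $X$,
- $\sigma$ is a symmetry of $f$ with no internal cycle shorter than $m$,
- $C$ is an internal cycle of length $m$, and
- $\lambda$ is a partial function from $X^\circ$ to types, with $\lambda\circ\sigma=\lambda$.

We also require that some piece $g$ *fits* $\Phi$. This means that $f$ is the marked subgraph of $g$ induced by $X$, that $X=cl_g(ext(g)\cup C)$, and that $\lambda$ is the partial function that sends $s$ to the type of $g{\downarrow}s$.

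The symmetry $\sigma$ need not extend to a fitting piece. Every triple $(g,\sigma,C)$ as above has a frame, obtained by restriction to $X$, and $g$ fits it. Isomorphisms of frames preserve all four components.

A *slot* of $\Phi$ is a set whose orderings lie in the domain of $\lambda$. By Lemma 7, if we attach to each slot an arbitrary bundle of the prescribed type, then we obtain a fitting piece. All these pieces have the same type, which we call the *type* of $\Phi$. The *twist* and *size* of $\Phi$ are those of $\sigma$ and $f$, respectively.

The *skeleton* of $\Phi$ is the undirected graph $T$ on the internal nodes of $f$ in which two nodes are adjacent if they share an edge or a slot. The symmetry $\sigma$ acts on $T$ as an automorphism.

**Lemma 9.** In an $m$-frame,

1. every edge and every slot contains an internal node, and $T$ is connected;
2. $T$ has $O(m)$ nodes and tree-width $O(1)$, and $\sigma$ has $O(1)$ internal cycles;
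3. every internal node lies in $O(1)$ edges and slots, so $T$ has degree $O(1)$.

*Proof.* Let $g$ fit the frame. The internal nodes of $g$ are connected and include $C$, so every component of $g-X$ has an internal neighbour. A path through such a component can be replaced by a step within its slot. Together with Definition 5, this gives the first statement.

By Theorem 4, $|X|\le K(K+m)=O(m)$. Since the internal cycles have length at least $m$, there are $O(1)$ of them.

Let $T^+$ be defined like $T$, but on all of $X$. In a tree decomposition of $g$ of width at most $k$, replace every node of a component $Q$ of $g-X$ by the set $N(Q)$. The bags that meet $Q$ form a subtree, and this subtree contains an occurrence of every node of $N(Q)$. We therefore get a tree decomposition of $T^+$ whose bags have at most $(k+1)K$ nodes. This proves the second statement.

Edges and slots span cliques of $T^+$, and each clique carries $O(1)$ of them. There are thus $O(m)$ edges and slots in all, each with $O(1)$ nodes. An internal node lies in as many of them as every other node on its cycle, and that cycle has at least $m$ nodes. The third statement follows. ∎

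Lemma 9 already bounds the number of $m$-frames by a polynomial in $m$, but its degree depends on $k$. The next lemma removes this dependence. Its proof is a standard second-moment argument from additive combinatorics.

**Lemma 10.** Let $A$ generate $\mathbb Z_M$, let $D\subseteq\mathbb Z_M$ satisfy $M/4\le|D|\le 3M/4$, and let $\Delta\ge1$. Suppose that $|D\,\triangle\,(D+a)|\le\Delta$ for all $a\in A$. Then there is a $\xi\in\mathbb Z_M$ such that $\gcd(\xi,M)\le 3\Delta^{3/2}$ and $\|\xi a\|\le 3\Delta^{3/2}$ for all $a\in A$.

*Proof.* Let $\varphi=\mathbf 1_D-|D|/M$, so that $3M/16\le\sum_u\varphi(u)^2\le M/4$. Put
$$R(z)=\sum_u\varphi(u)\varphi(u+z)=\sum_u\varphi(u)^2-\tfrac12\,|D\,\triangle\,(D+z)|.$$
The set of sums of at most $r$ elements of $A$ grows strictly with $r$ until it is all of $\mathbb Z_M$. For $r=\lfloor M/(8\Delta)\rfloor$, it therefore has at least $M/(8\Delta)$ members. Each such member $z$ satisfies $|D\,\triangle\,(D+z)|\le M/8$, and hence $R(z)\ge M/8$.

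Let $\hat\varphi(\xi)=\sum_u\varphi(u)e^{-2\pi i\xi u/M}$. Parseval's identity, applied twice, gives
$$\frac{M^3}{512\Delta}\le\sum_zR(z)^2=\frac1M\sum_\xi|\hat\varphi(\xi)|^4\le\frac M4\max_\xi|\hat\varphi(\xi)|^2 .$$
So $|\hat\varphi(\xi)|\ge M/\sqrt{128\Delta}$ for some $\xi$, and $\xi\neq0$ because $\hat\varphi(0)=0$. For $a\in A$,
$$|\hat\varphi(\xi)|\cdot\frac{4\|\xi a\|}{M}\le|\hat\varphi(\xi)|\cdot|e^{2\pi i\xi a/M}-1|\le\sum_u|\varphi(u+a)-\varphi(u)|\le\Delta ,$$
and thus $\|\xi a\|\le3\Delta^{3/2}$. As $A$ generates $\mathbb Z_M$, some $\|\xi a\|$ is nonzero, and it is divisible by $\gcd(\xi,M)$. ∎

We can now list the frames.

**Theorem 11.** There are $O(m)$ isomorphism classes of $m$-frames. In time $O(m^5)$, one can compute a representative $\Phi$ of each, together with its type and $|\mathrm{Aut}(\Phi)|$.

*Proof.* Let $\Phi$ be an $m$-frame with $p=O(1)$ internal cycles. Choose nodes $v_1,\dots,v_p$, one on each cycle, so that $v_1\in C$ and every later node is adjacent in $T$ to an earlier one. This is possible because $T$ is connected: an edge from a represented cycle to an unrepresented one can be shifted by a power of $\sigma$ so that it starts at the representative.

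Let $M$ be the order of $\sigma$ on $T$. The $M$ tuples $\sigma^a(v_1\cdots v_p)$ are distinct. Each starts in $C$ and has the adjacency property just described. Since $T$ has bounded degree, $M=O(m)$. Moreover, $m$ divides $M$, and every cycle length is a divisor of $M$ that is at least $m$. There are therefore $O(1)$ possibilities for $M$ and the cycle lengths.

Call $a\in\mathbb Z_M$ an *offset* if some $\sigma^a(v_j)$ is equal or adjacent to some $v_i$. We claim that the offsets generate $\mathbb Z_M$. Let $H$ be the subgroup that they generate. The set $\{\sigma^a(v_j)\mid a\in H,\ j\in[p]\}$ is closed under adjacency, so it is all of $T$. In particular, $\sigma(v_1)=\sigma^a(v_1)$ for some $a\in H$. Then $1-a$ is an offset, so $1\in H$.

Next, we show that there is a constant $\kappa$, independent of $m$ and $\Phi$, such that all offsets lie in
$$W_\xi=\{a\in\mathbb Z_M\mid\|\xi a\|\le\kappa\}$$
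for some $\xi$ with $\gcd(\xi,M)\le\kappa$. For bounded $m$ we can take $\xi=1$, so assume that $m$ is large.

Remove a set $Z$ of $O(1)$ nodes from $T$ so that no component contains more than half of $C$. By collecting components one at a time, we find a union $U$ of components that contains between a quarter and three quarters of $C$. The set $D=\{z\in\mathbb Z_M\mid\sigma^z(v_1)\in U\}$ then satisfies $M/4\le|D|\le3M/4$.

Let $a$ be an offset. There is a path $P$ with at most $2p$ nodes from $v_1$ to $\sigma^a(v_1)$, running through the representatives and their images under $\sigma^a$. If exactly one of $z$ and $z+a$ lies in $D$, then $\sigma^z(P)$ meets $Z$. A given node of $P$ is mapped to a given node of $Z$ for at most $M/m$ values of $z$. Hence
$$|D\,\triangle\,(D+a)|\le 2p\,|Z|\,M/m=O(1),$$
and Lemma 10 provides $\xi$. Note that $|W_\xi|\le(2\kappa+1)\kappa$.

By Lemma 9, every edge and every sequence in the domain of $\lambda$ can be shifted by a power of $\sigma$ so that it contains some $v_i$. All its nodes then belong to
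$$ext(f)\cup\{\sigma^a(v_j)\mid a\in W_\xi,\ j\in[p]\},$$
which is a set of size $O(1)$. Up to isomorphism, $\Phi$ is thus determined by its rank, its twist, its cycle lengths, the number $\xi$, and the edges and values of $\lambda$ within this set. There are $O(m)$ choices for $\xi$ and $O(1)$ choices for the rest.

The algorithm builds these $O(m)$ candidates and discards those that violate Definition 8. To test whether some piece fits a candidate, it attaches stored bundles to the slots and checks whether the result fits. This is correct by Lemma 7, and takes $O(m^2)$ time.

Finally, an isomorphism between two frames is determined by the images of $v_1,\dots,v_p$, for which there are $O(m)$ possibilities. Trying them all, for every pair of candidates, removes duplicates and counts automorphisms within the stated time. ∎

## 5 Counting and sampling

A marked graph of size $n$ is *numbered* if its internal nodes are $1,\dots,n$ and its external nodes have fixed standard names. A *symmetric* piece or bundle is one that is equipped with a symmetry. For a type $t$, a twist $\pi$, and a rational number $\mu>0$, let
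$$P^{\mu}_{t,\pi}(x,y)=\sum_{(g,\sigma)}\frac{x^{|g|}\,y^{j(\sigma)}}{|g|!}.$$
The sum ranges over the numbered symmetric pieces of type $t$ and twist $\pi$ that have no internal cycle shorter than $\mu$, and $j(\sigma)$ is the number of internal cycles of length exactly $\mu$. The series $B^\mu_{t,\pi}$ is defined in the same way for bundles.

For every positive integer $m$ and every non-integer $\mu$, the definition gives
$$P^m_{t,\pi}(x,0)=P^{m+1}_{t,\pi}(x,1)\qquad\text{and}\qquad P^{\mu}_{t,\pi}(x,y)=P^{\lceil\mu\rceil}_{t,\pi}(x,1),\tag{1}$$
and likewise for $B$. The coefficient of $x^n$ vanishes when $\mu>n$.

Both of our recurrences use the following construction. Let $\sigma$ be a symmetry of a marked graph $f$, and let $s$ be a sequence of distinct nodes that $\sigma^\ell$ permutes according to $\pi$. Let $(h,\tau)$ be a symmetric bundle of twist $\pi$. To *unroll* $(h,\tau)$ $\ell$ times along $s$, we attach a copy of $h$ at each of $s,\sigma(s),\dots,\sigma^{\ell-1}(s)$. Writing $(v,i)$ for the internal node $v$ of copy $i$, we extend $\sigma$ by
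$$(v,i)\mapsto(v,i+1)\quad\text{for }0\le i<\ell-1,\qquad (v,\ell-1)\mapsto(\tau(v),0).$$
The extension is a symmetry, because $\tau$ and $\sigma^\ell$ agree on $s$. Each internal cycle of $\tau$ turns into one cycle that is $\ell$ times as long. This accounts for the substitutions $x\mapsto x^\ell$ and $m\mapsto m/\ell$ below.

We assemble objects from weighted *recipes*, and use the following principle.

**Observation 12.** Let $\Omega$ be a finite set of numbered objects of size $n$ that is closed under renumbering. Consider finitely many recipes, each with a positive weight and an outcome isomorphic to a member of $\Omega$. Give a pair $(r,\alpha)$, where $\alpha$ is an isomorphism from the outcome of $r$ to a member of $\Omega$, the weight of $r$. Suppose that the pairs leading to each $\omega\in\Omega$ have total weight 1. Then the recipes have total weight $|\Omega|/n!$. Furthermore, drawing a recipe in proportion to its weight, and numbering its outcome uniformly at random, gives a uniform member of $\Omega$.

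This holds because every recipe occurs in exactly $n!$ pairs.

We begin with bundles. We admit one additional type $\epsilon$ of each rank, for the graph that has only external nodes and no edges, and put $B^m_{\epsilon,\pi}=1$. Write $(t',t'')\vdash_{\ell,\pi}t$ if attaching $\ell$ pieces of type $t'$ to a bundle of type $t''$ gives a bundle of type $t$. Here the pieces are attached at the external sequence and at its images under $\pi,\dots,\pi^{\ell-1}$, and $t''=\epsilon$ is allowed. By Lemma 7, the relation can be decided with the stored bundles.

**Lemma 13.** For every positive integer $m$,
$$x\partial_xB^m_{t,\pi}(x,y)=\sum_{\ell\ge1}\ \sum_{(t',t'')\vdash_{\ell,\pi}t}\bigl(x\partial_xP^{m/\ell}_{t',\pi^\ell}\bigr)(x^\ell,y)\cdot B^m_{t'',\pi}(x,y).\tag{2}$$

*Proof.* The left-hand side counts numbered symmetric bundles $(g,\sigma)$ with a distinguished internal node $v$.

A recipe consists of a summand of (2) and two numbered objects counted by its factors. The first is a symmetric piece of some size $n'$ with a distinguished internal node. The second is a symmetric bundle, or the graph $\epsilon$, of some size $n''$. The weight of the recipe is $1/(n'!\,n''!)$. Its outcome is obtained by unrolling the piece $\ell$ times along the external sequence of the second object, keeping the distinguished node in copy 0. The right-hand side is the sum of these weights, graded by the size of the outcome and its number of $m$-cycles.

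Now fix $(g,\sigma,v)$, and let $Q$ be the internal component that contains $v$. In any pair $(r,\alpha)$ leading to $(g,\sigma,v)$, copy 0 is mapped onto $Q$, and $\ell$ is the number of distinct images of $Q$ under the powers of $\sigma$. Such a pair amounts to a numbering of $Q$ and a numbering of the internal nodes outside these images. The numberings determine both constituents, with symmetries induced by $\sigma^\ell$ and $\sigma$, respectively. They also determine $\alpha$, which must commute with the symmetries. There are thus $n'!\,n''!$ pairs, of total weight 1, and Observation 12 applies. ∎

We turn to pieces. For each frame $\Phi$ listed by Theorem 11, fix sequences $s_1,\dots,s_e$ that order one slot from each $\sigma$-orbit of slots. By Lemma 9, $e=O(1)$. Let $\ell_i$ be the length of the $i$th orbit, and let $\pi_i$ be the permutation that $\sigma^{\ell_i}$ induces on $s_i$. Let $j(\Phi)$ be the number of internal cycles of $\Phi$ of length $m$.

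**Lemma 14.** For every positive integer $m$,
$$y\partial_yP^m_{t,\pi}(x,y)=\sum_{\Phi}\frac{x^{|\Phi|}\,y^{j(\Phi)}}{|\mathrm{Aut}(\Phi)|}\prod_{i=1}^{e}B^{m/\ell_i}_{\lambda(s_i),\pi_i}(x^{\ell_i},y),\tag{3}$$
where $\Phi$ ranges over the listed $m$-frames of type $t$ and twist $\pi$.

*Proof.* The left-hand side counts numbered symmetric pieces $(g,\sigma)$ with a distinguished internal cycle $C$ of length $m$.

A recipe consists of a frame $\Phi$ and, for each $i\in[e]$, a numbered symmetric bundle $(h_i,\tau_i)$ counted by the $i$th factor. Its weight is
$$\frac{1}{|\mathrm{Aut}(\Phi)|\,\prod_i|h_i|!}.$$
Its outcome is obtained by unrolling each $(h_i,\tau_i)$ $\ell_i$ times along $s_i$. Since $\lambda\circ\sigma=\lambda$, every slot receives one bundle of the prescribed type. The outcome therefore fits $\Phi$. It is a symmetric piece of type $t$ and twist $\pi$, it has no internal cycle shorter than $m$, and its frame is $\Phi$. The right-hand side is the graded sum of the weights.

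Fix $(g,\sigma,C)$, and let $\Psi$ be its frame. Since the closure commutes with isomorphisms, a pair $(r,\alpha)$ leading to $(g,\sigma,C)$ must use the unique listed frame $\Phi\cong\Psi$. Moreover, $\alpha$ restricts to one of the $|\mathrm{Aut}(\Phi)|$ isomorphisms $\alpha_0\colon\Phi\to\Psi$.

For a given $\alpha_0$, the pairs correspond bijectively to the ways of numbering each of the bundles $g{\downarrow}\alpha_0(s_i)$. Indeed, the numbering determines $h_i$, the restriction of $\sigma^{\ell_i}$ determines $\tau_i$, and commutation with $\sigma$ determines $\alpha$ on the other copies. These pairs have total weight $1/|\mathrm{Aut}(\Phi)|$. Summing over $\alpha_0$ gives 1, and Observation 12 applies. ∎

**Algorithm 1: Counting the $n$-node graphs in $L$ up to isomorphism**

```
list the m-frames for all m ≤ n;
for d ← 1 to n do
    for m ← d downto 1 do
        compute all [x^d y^j] P^m, by (3) if j ≥ 1 and by (1) if j = 0;
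    for m ← 1 to d do
        compute all [x^d y^j] B^m by (2);
return the sum of [x^n] B^1_{t,id}(x,1) over the types t of graphs in L
```

**Theorem 15.** Let $L$ be a fixed regular language of bounded tree-width, whose graphs have no parallel edges. For $n\ge1$, let $u_n$ be the number of isomorphism classes of $n$-node graphs in $L$.

(a) The number $u_n$ can be computed with $O(n^6)$ arithmetic operations on rational numbers of $O(n\log n)$ bits.

(b) If $u_n>0$, then an algorithm using fair random bits can output an $n$-node graph in $L$ so that every isomorphism class has probability exactly $1/u_n$. Its expected cost obeys the same bound.

*Proof.* The isomorphism class of an $n$-node graph $g$ contains $n!/|\mathrm{Aut}(g)|$ numbered graphs, and each has $|\mathrm{Aut}(g)|$ symmetries. Every class thus accounts for exactly $n!$ numbered symmetric bundles of rank 0. The type of such a bundle determines whether it is in $L$, so the sum in Algorithm 1 equals $u_n$.

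The coefficients are available when they are needed. Every frame has positive size, so in degree $d$, equation (3) uses only coefficients of $B$ of degree less than $d$. Equation (2) uses coefficients of $P$ of degree at most $d$, and coefficients of $B$ of degree less than $d$.

Listing the frames takes time $O(n^6)$, by Theorem 11. Over all $m\le n$, equations (2) and (3) have $O(n^2)$ relevant summands, each with $O(1)$ factors. We store the coefficients of their partial products. Each partial product has $O(n^2)$ relevant coefficients, and each of these costs $O(n^2)$ operations. The total is $O(n^6)$.

A marked graph of size at most $n$, bounded rank, and bounded tree-width has $O(n)$ edges. There are therefore $2^{O(n\log n)}$ numbered symmetric objects. All terms of (2) and (3) have denominators dividing $n!$, since $|\mathrm{Aut}(\Phi)|$ divides $|\Phi|!$. The numbers thus have $O(n\log n)$ bits, which proves (a).

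For (b), we describe how to draw uniformly from the objects counted by a nonzero coefficient $[x^dy^j]$ of one of the series. If the superscript is not an integer, or if the objects are pieces and $j=0$, then (1) writes the set as a disjoint union of sets of the same kind. We choose a part in proportion to its cardinality and continue.

In all other cases, we draw a recipe from Lemma 13 or Lemma 14 in proportion to its weight. We first choose the summand. We then choose the degrees in $x$ and $y$ of one factor at a time, using the stored partial products. Finally, we draw the constituents recursively, uniformly and independently. In Lemma 13, we also pick the distinguished node uniformly.

We number the outcome at random and forget its distinguished node or cycle. By Observation 12, the object is uniform before we forget. It remains uniform afterwards, since each object has exactly $d$ choices of node and exactly $j$ choices of cycle.

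Each recipe for a piece places at least one node, and each recipe for a bundle calls for a piece. So $O(n)$ recipes are drawn, each at a cost of $O(n^3)$ operations. Every choice is made exactly, by rejection sampling from fair bits with $O(1)$ expected trials.

To start the procedure, we choose one of the coefficients that make up $u_n$, in proportion to its value. We obtain a uniform pair $(g,\sigma)$, where $g\in L$ is numbered and has $n$ nodes, and we output $g$. As every isomorphism class accounts for $n!$ pairs, the class of $g$ is uniform. ∎

**Corollary 16.** Counting and exactly uniform sampling up to isomorphism are possible within the bounds of Theorem 15 for

1. the simple undirected graphs of tree-width at most $k$ that satisfy $\psi$, for every fixed $k$ and fixed CMSO sentence $\psi$;
2. every fixed minor-closed class of simple undirected graphs that excludes a planar graph;
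3. every fixed CMSO-definable language of hypergraphs of bounded tree-width, with parallel edges and quantification over edges allowed, if size is measured as the number of nodes plus the number of edges.

*Proof.* The first class is CMSO-definable, and hence regular. The second is MSO-definable by [23] and has bounded tree-width by [22].

For the third, replace each edge by a new node that carries its label, and join this node to its $i$th attached node by an edge labelled $i$. This incidence encoding preserves and reflects isomorphism, and raises the tree-width by at most one. It also preserves CMSO-definability, and its number of nodes is the required size. ∎

The third case includes the ordered DAG languages, which are MSO-definable [3].

We end with the limits of Theorem 15. Neither finite index nor bounded tree-width can simply be dropped. Every set of positive integers in NE is the set of sizes of the finite models of a first-order sentence [17], so statement (a) without a bound on the tree-width would imply E = NE. Context-free string languages can be viewed as graph languages of tree-width one, and for some of them counting is intractable under standard complexity assumptions [1]. The constants in our algorithms are very large, and we claim no practical efficiency. Nor do the recurrences give a polynomial-time bijection between $[u_n]$ and the isomorphism classes. Such a bijection is known for necklaces [18], and we leave open whether every regular language of bounded tree-width has one.
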